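# A Step-Size Phase Transition and Dimension-Free Convergence for Random Harker–Pang Variational Inequalities with Sign Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the projection method for the test mapping $F(x)=Mx+q$, $M=AA^T+B+D$, as the dimension $n$ tends to infinity. The square matrix $A$ and the skew-symmetric matrix $B$ have independent centered uniform or Gaussian entries with variances $a$ and $b$. The diagonal matrix $D$ has independent bounded nonnegative entries with mean $d>0$. Put $\rho=ad/b$. The mapping $I-\mu M$ is a contraction up to a threshold asymptotic to $2/\|M\|$ if $\rho\ge1/2$, and to $8\rho(1-\rho)/\|M\|$ if $\rho<1/2$. The ratio of the Lipschitz constant to the strong monotonicity constant has order $n$. Nevertheless, for fixed $t\in(0,2)$, the step $t/\|M\|$ gives with high probability a linear rate independent of $n$. This holds when $q$ and the feasible set are independent of $M$, and the set is a box with a positive fraction of sign constraints, cut by inequalities of small rank. For Gaussian $A$, the simplex with coordinate sum $n$, and $\|q\|=o(n^{3/2})$, we find the limiting rate exactly.

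**Keywords** Variational inequalities · Projection method · Harker–Pang problem · Random matrices · Linear convergence

**Mathematics Subject Classification (2020)** 65K15 · 90C33 · 60B20

## 1 Introduction

Given a nonempty closed convex set $C\subset\mathbb R^n$ and a mapping $F:\mathbb R^n\to\mathbb R^n$, the *variational inequality* $VI(F,C)$ is the problem

$$\text{Find }x^*\in C\text{ such that }\langle F(x^*),x-x^*\rangle\ge0\quad\forall x\in C.$$

A standard test case, due to Harker and Pang [11] and still in use (see [7, 13]), is

$$F(x)=Mx+q,\qquad M=AA^T+B+D,$$

where $A$, $B$, $D$ are random $n\times n$ matrices, $B$ is skew-symmetric and $D$ is diagonal. Write $S=AA^T+D$. The best Lipschitz and strong monotonicity constants of $F$ are $L=\|M\|$ and $\beta=\lambda_{\min}(S)$.

Anh, Anh and Kuno [2] proposed a method for variational inequalities on the solution set of Ky Fan inequalities. It rests on the fact that $I-\mu F$ is a contraction for $\mu\in(0,2\beta/L^2)$. They test it on the mapping above, over an orthant cut by three inequalities. In doing so they identify this interval with $(0,2/\|M\|)$ and take $\mu=1/\|M\|$. The two intervals agree only when $M$ is a multiple of the identity. This suggests a question: *is the longer interval nevertheless the right one for these random matrices, and how fast is the projection method with such a step?*

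We shall see that $L/\beta$ has order $n$. The classical analysis [9] therefore guarantees $O(n^2)$ iterations per digit of accuracy. The estimates for extragradient and reflected gradient methods [13, 22] give $O(n)$, and restarting the accelerated scheme of Chen et al. [8] gives $O(\sqrt n)$. The error bounds of Luo and Tseng [12] yield linear rates on polyhedra, with constants depending on the instance.

For constrained least squares with random data, Agarwal et al. [1] and Oymak et al. [15] obtained dimension-free rates. Their estimates are organized around a signal chosen independently of the matrix, and they hold down to the statistical error. Slawski and Hein [20] showed that sign constraints can act as a regularizer. Our problem has no such signal: the solution and its active constraints depend on $M$, and we want a rate valid at every accuracy.

We work under the following conditions. The matrices $A$, $B$, $D$ are independent, and the laws of their entries do not depend on $n$.

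- (A₁) The entries of $A$ are i.i.d., centered uniform or centered Gaussian, with variance $a>0$.
- (A₂) The entries of $B$ above the diagonal are i.i.d., centered uniform or centered Gaussian, with variance $b>0$.
- (A₃) The diagonal entries of $D$ are i.i.d., bounded and nonnegative, with mean $d>0$.
- (A₄) The vector $q$ and the nonempty set $C=\{x\in I_1\times\dots\times I_n:\ Ex\le g\}$ are deterministic. The $I_i$ are closed intervals, and at least $\alpha n$ of them lie in $[0,\infty)$, where $\alpha\in(0,1]$ is fixed.

Random $q$ and $C$ independent of $M$ are covered by conditioning. Since $S$ is almost surely positive definite, $VI(F,C)$ has a unique solution $x^*$.

Our purpose is to answer the question for large $n$. Under (A₁)–(A₃), the longer interval is asymptotically the true contraction interval exactly when $\rho:=ad/b\ge1/2$ (Theorem 3.1). The distributions used in [2] have $\rho=1/2$. If also (A₄) holds and the rank of $E$ is at most a small multiple of $n$, then $O(1)$ iterations per digit suffice with high probability, for every $\rho$ and every fixed $\mu L\in(0,2)$ (Theorem 3.2). For Gaussian $A$, a simplex and small $q$, we compute the limiting rate (Theorem 3.4).

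The transition in Theorem 3.1 is of the type found by Baik et al. [4], and its formula is the outlier formula of Benaych-Georges and Nadakuditi [6]. Here the perturbation has unbounded rank and depends on $A$. Lemma 2.5 is a form of the no-gaps delocalization of Rudelson and Vershynin [18]. The constant $p$ in Theorem 3.4 is familiar from replica calculations for the optimal perceptron [10, 14]. To our knowledge the three theorems are new.

Section 2 contains the algorithm and the random matrix estimates. The theorems are proved in Section 3 and evaluated for standard test distributions in Section 4.

## 2 Preliminaries

The metric projection $\Pr_C$ is nonexpansive and satisfies

$$\langle x-\Pr\nolimits_C(x),\,y-\Pr\nolimits_C(x)\rangle\le0\quad\forall x\in\mathbb R^n,\ y\in C.\tag{2.1}$$

**Algorithm 1** (Projection method)

- *Step 0.* Choose $x^0\in C$ and $t\in(0,2)$. Put $\mu=t/L$ and $k=0$.
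- *Step 1.* Compute $x^{k+1}=\Pr_C(x^k-\mu F(x^k))$.
- *Step 2.* Increase $k$ by one and repeat Step 1.

This is the method of [2] for the zero bifunction, with the summable factors that multiply $\mu$ there replaced by $1$. We use none of the convergence theorems of [2].

**Definition 2.1**

(i) An event holds *with high probability* (w.h.p.) if its probability tends to $1$ as $n\to\infty$. Limits as $n\to\infty$ and the symbols $o(\cdot)$, $O(\cdot)$ are understood in probability.

(ii) The *contraction threshold* is $\bar\mu=\sup\{\mu>0:\|I-\mu M\|<1\}$.

(iii) The *convergence factor* of Algorithm 1 is $\vartheta_n(t)=\sup_{x^0\in C}\limsup_{k\to\infty}\|x^k-x^*\|^{1/k}$.

Dividing $F$ by $a$ changes neither $\rho$ nor the iterates. **In all lemmas and proofs we assume $a=1$**, and we put $W=AA^T/n$. The letters $c,K$ denote positive constants independent of $n$.

Let $\nu_p$ be the Marchenko–Pastur law of ratio $p\in(0,1]$. It has a density, and its support is $[(1-\sqrt p)^2,(1+\sqrt p)^2]$. For $s>0$ and $\lambda>4$,

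$$m(s):=\int\frac{d\nu_1(y)}{y+s}=\frac{\sqrt{1+4/s}-1}{2},\qquad G(\lambda):=\int\frac{d\nu_1(y)}{\lambda-y}=\frac{1-\sqrt{1-4/\lambda}}2 .$$

Note that $m(s)\to\infty$ and $s\,m(s)\to0$ as $s\to0$.

**Lemma 2.2** (See [3, 23] for (i)–(iii) and [16, 17] for (iv).) *Assume* (A₁) *and* (A₂).

(i) *The empirical spectral law of $W$ tends to $\nu_1$, $\|W\|\to4$, and $\|B\|=O(\sqrt n)$.*

(ii) *A $\Lambda$-Lipschitz function $\psi$ of the independent entries of $A$, or of $B$, satisfies $\mathbb P(|\psi-\mathbb E\psi|>\epsilon)\le2e^{-c\epsilon^2/\Lambda^2}$.*

(iii) *The unit sphere of an $l$-dimensional Euclidean space contains a net of at most $9^l$ points $v$ such that $\|Q\|\le2\max_v|\langle Qv,v\rangle|$ for every symmetric $Q$.*

(iv) *We have $\sigma_{\min}(A)\to0$. If $X$ consists of $n-l$ given columns of $A^T$, then*
$$\mathbb P\big(\sigma_{\min}(X)\le\epsilon(\sqrt n-\sqrt{n-l-1})\big)\le(K\epsilon)^{l+1}+e^{-cn}\quad\forall\epsilon>0 .$$

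Let $\phi$ and $\Phi$ be the standard normal density and distribution function. Define $h>0$ and $p$ by

$$(1+h^2)\Phi(h)+h\phi(h)=1,\qquad p=\Phi(h).\tag{2.2}$$

The left side of the first equation is $\mathbb E(Z+h)_+^2$ for a standard normal $Z$, so $h$ is unique. Numerically, $h\approx0.4707$ and $p\approx0.6811$.

**Lemma 2.3** (See [3, 5] for (i) and [10, 19, 21] for (ii).)

(i) *Let $X$ be an $N\times l$ matrix with independent centered Gaussian rows of covariance $\operatorname{diag}(\sigma,1,\dots,1)$, where $l/N\to p'\in(0,1)$ and $1-\sqrt{p'}<\sigma\le1$. Then the empirical spectral law of $X^TX/N$ tends to $\nu_{p'}$, and its extreme eigenvalues tend to $(1\pm\sqrt{p'})^2$.*

(ii) *If $a_1,\dots,a_n$ are independent standard Gaussian vectors in $\mathbb R^n$, then $\max_{\|y\|=1}\min_j\langle a_j,y\rangle\to h$.*

Let $\operatorname{Sp}(\delta)$ be the set of vectors with at most $\delta n$ nonzero coordinates.

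**Lemma 2.4** *Assume* (A₁). *For every $s>0$ there is $\delta\in(0,1)$ such that, for any deterministic subspace $U$ with $\dim U\le\delta n$, w.h.p.*

$$\tfrac12m(s)\|v\|^2\le\langle(W+sI)^{-1}v,v\rangle\le2m(s)\|v\|^2\quad\forall v\in U+\operatorname{Sp}(\delta).$$

*Proof* Put $R=(W+sI)^{-1}$ and fix a unit vector $v$. The law of $A$ is invariant under permutations and sign changes of rows, so $\mathbb ER$ is a multiple of $I$. Hence $\mathbb E\langle Rv,v\rangle=\mathbb E\operatorname{tr}R/n\to m(s)$.

The gradient of $A\mapsto\langle Rv,v\rangle$ has norm $\frac2n\|Rv\|\,\|A^TRv\|\le2s^{-3/2}n^{-1/2}$. By Lemma 2.2(ii), for large $n$,

$$\mathbb P\big(|\langle Rv,v\rangle-m(s)|>m(s)/4\big)\le2e^{-c(s)n}.$$

The set $U+\operatorname{Sp}(\delta)$ is a union of $\binom n{\lfloor\delta n\rfloor}$ subspaces of dimension at most $2\delta n$. For small $\delta$, their nets from Lemma 2.2(iii) contain at most $e^{c(s)n/2}$ points in total. A union bound completes the proof. □

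**Lemma 2.5** *Assume* (A₁). *For every $\delta\in(0,1]$ there is $K_\delta$ such that w.h.p.*

$$\sqrt n\,\|e\|\le K_\delta\Big(\|A^Te\|+\sum_{i\in T}|e_i|\Big)$$

*for all $e\in\mathbb R^n$ and all index sets $T$ with $|T|\ge\delta n$.*

*Proof* Put $l=\lfloor\delta n/2\rfloor$. We may decrease $\delta$, so assume $\binom nle^{-cn}\to0$, with $c$ from Lemma 2.2(iv). Apply that estimate with $(K\epsilon)^{\delta/2}\le1/4$ to all choices of $n-l$ columns. W.h.p. we obtain $\|A^Ty\|\ge\frac{\epsilon\delta}4\sqrt n\|y\|$ for every $y$ with at least $l$ zero coordinates.

Given $e$ and $T$, let $e'$ retain only the $l$ coordinates of $e$ in $T$ of smallest modulus. Each has modulus at most $\frac2{\delta n}\sum_T|e_i|$, so $\sqrt n\|e'\|\le\sqrt{2/\delta}\sum_T|e_i|$. Now take $y=e-e'$ and use $\|A\|\le3\sqrt n$. □

## 3 Convergence Results

We first determine the contraction threshold.

**Theorem 3.1** *Assume* (A₁)–(A₃) *and put $\rho=ad/b$. Then $\|I-\mu M\|<1$ exactly for $\mu\in(0,\bar\mu)$. Moreover, in probability,*

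$$\frac Ln\to4a,\qquad\beta\to d,\qquad\bar\mu L\to\begin{cases}2,&\rho\ge1/2,\\ 8\rho(1-\rho),&\rho<1/2.\end{cases}$$

The first limit follows from Lemma 2.2(i). We prove the rest in three claims.

**Claim 1** $\beta\to d$.

*Proof* Let $V$ be spanned by the eigenvectors of $AA^T$ with eigenvalues at most $\sqrt n$. Then $\dim V=o(n)$, since $\nu_1$ has no atom at $0$. Fix $s>0$ and take $\delta$ from Lemma 2.4.

For a unit vector $x\in V$, let $v$ retain its $\lfloor\delta n\rfloor$ coordinates of largest modulus. W.h.p., for all such $x$,

$$\|v\|^4=\langle v,x\rangle^2\le\langle(W+sI)^{-1}v,v\rangle\langle(W+sI)x,x\rangle\le4s\,m(s)\|v\|^2 .$$

These coordinates therefore contribute at most $Ks\,m(s)$ to $|\sum_i(D_{ii}-d)x_i^2|$. The other coordinates satisfy $\sum x_i^4\le1/(\delta n)$. By Hoeffding's inequality, conditionally on $A$, their contribution exceeds $\epsilon$ with probability at most $2e^{-c\epsilon^2\delta n}$. Take a union bound over a net in $V$, which has $e^{o(n)}$ points. Since $s$ and $\epsilon$ are arbitrary,

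$$\sup\{|\langle Dx,x\rangle-d|:\ x\in V,\ \|x\|=1\}\to0 .$$

Testing $S$ on a lowest eigenvector of $AA^T$ gives $\beta\le\sigma_{\min}(A)^2+d+o(1)=d+o(1)$. A lowest unit eigenvector $x$ of $S$ then has $\|A^Tx\|^2\le d+1$ w.h.p., so its distance from $V$ is $O(n^{-1/4})$. Hence $\beta\ge\langle Dx,x\rangle=d+o(1)$. □

**Claim 2** $\|I-\mu M\|<1$ if and only if $0<\mu<2/\lambda_{\max}(S+BS^{-1}B^T)$.

*Proof* We have $\|x-\mu Mx\|^2=\|x\|^2-2\mu\langle Sx,x\rangle+\mu^2\|Mx\|^2$. So contraction means $0<\mu\|MS^{-1/2}\|^2<2$. Finally,

$$MS^{-1}M^T=(S+B)S^{-1}(S-B)=S+BS^{-1}B^T.\qquad\square$$

**Claim 3** $n^{-1}\lambda_{\max}(S+BS^{-1}B^T)$ tends to $4$ if $\rho\ge1/2$, and to $1/(\rho(1-\rho))$ if $\rho<1/2$.

*Proof* Put $X=BS^{-1/2}/\sqrt n$. Up to $O(1/n)$, the quantity is $\lambda_{\max}(W+XX^T)$, which is at least $4-o(1)$.

Fix $\lambda>4$ and put $R=(\lambda I-W)^{-1}$. W.h.p. $R$ is positive definite with bounded norm, and $\operatorname{tr}R/n\to G(\lambda)$. Also,

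$$\lambda_{\max}(W+XX^T)<\lambda\iff\|R^{1/2}X\|<1.\tag{3.1}$$

Condition on $A$ and $D$. For a unit vector $x$ we have $\mathbb E[Bxx^TB^T]=b(I-xx^T)$. Hence $\psi(B)=\|R^{1/2}Bx\|/\sqrt n$ satisfies $\mathbb E\psi^2=bG(\lambda)+o(1)$, uniformly in $x$. Since $\psi$ is $O(n^{-1/2})$-Lipschitz, Lemma 2.2(ii) gives

$$\mathbb P\big(|\psi^2-bG(\lambda)|>\epsilon\big)\le2e^{-c(\epsilon)n}.$$

Let $V'$ be spanned by the eigenvectors of $S$ with eigenvalues at most $\sqrt n$. Since $S\succeq AA^T$, we have $\dim V'=o(n)$. A union bound over a net shows that $\|R^{1/2}Bx\|^2/n\to bG(\lambda)$ uniformly over unit vectors $x\in V'$.

The matrix $S^{-1/2}$ preserves $V'$. Its norm is $\beta^{-1/2}$ on $V'$ and at most $n^{-1/4}$ on the orthogonal complement. By Claim 1,

$$\|R^{1/2}X\|^2\to bG(\lambda)/d=G(\lambda)/\rho .$$

The function $G$ decreases strictly from $1/2$ to $0$ on $(4,\infty)$. If $\rho<1/2$, it equals $\rho$ at $\lambda=1/(\rho(1-\rho))$. Now (3.1) proves the claim, and Theorem 3.1 follows. □

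Since $\|I-\mu M\|\ge1-\mu\beta$, the contraction principle cannot give fewer than order $n$ iterations per digit. Sign constraints lead to a much better bound, even for steps beyond $\bar\mu$.

**Theorem 3.2** *For every $\alpha\in(0,1]$ there are $\gamma,\delta_0>0$, depending only on $\alpha$, with the following property. If* (A₁)–(A₄) *hold and $\operatorname{rank}E\le\delta_0n$, then w.h.p.*

$$\langle F(x),x-x^*\rangle\ge\gamma L\|x-x^*\|^2\quad\forall x\in C.\tag{3.2}$$

*Moreover, for fixed $t\in(0,2)$, w.h.p. Algorithm 1 satisfies, for all $x^0\in C$ and all $k\ge0$,*

$$\|x^{k+1}-x^*\|\le\theta\|x^k-x^*\|,\qquad\theta=\Big(1+\frac\gamma2\min\{t,2-t\}\Big)^{-1/2}.\tag{3.3}$$

The proof has four claims. The main one is Claim 5, which forces a positive fraction of the Lagrange multipliers to be large without locating $x^*$. Put

$$P=\{i:I_i\subset[0,\infty)\},\qquad\mathcal K=\{x:x_i\ge0\ \forall i\in P\},\qquad U=\mathbb Rq+\operatorname{range}E^T .$$

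Thus $C\subset\mathcal K$.

**Claim 4** There is $c_1=c_1(\alpha)>0$ such that w.h.p. $\langle Wx,x\rangle\ge c_1\|x\|^2$ for all $x\in\mathcal K$.

*Proof* Choose $s$ with $K_\alpha\sqrt{2s\,m(s)}\le1/2$. Let $\mathbf 1_P$ be the indicator vector of $P$, and apply Lemma 2.4 to the line it spans. For $x\in\mathcal K$, the Cauchy–Schwarz inequality gives

$$\sum_{i\in P}|x_i|=\langle\mathbf 1_P,x\rangle\le\sqrt{2m(s)n}\,\big(\langle Wx,x\rangle^{1/2}+\sqrt s\,\|x\|\big).$$

Lemma 2.5 with $T=P$ then yields $\|x\|\le K_\alpha(1+\sqrt{2m(s)})\langle Wx,x\rangle^{1/2}+\|x\|/2$. □

**Claim 5** There are $\delta,c_2\in(0,1)$, depending only on $\alpha$, such that the following holds w.h.p. if $\dim U\le\delta n$. For all $x\in\mathcal K$ and $u\in U$, the vector $w=Mx+u$ has more than $\delta n$ coordinates with $|w_i|\ge c_2\sqrt n\|x\|$.

*Proof* Choose $s$ with $m(s)>32/c_1$, and take $\delta$ from Lemma 2.4. Choose $c_2\in(0,1)$ with $4c_2\le c_1$ and $2c_2\le\sqrt{sc_1}$. We may assume $\|x\|=1$.

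If the assertion fails, then $w=w'+w''$ with $w'\in\operatorname{Sp}(\delta)$ and $\|w''\|\le c_2n$. Put $v=(w'-u)/n\in U+\operatorname{Sp}(\delta)$. Since $\|B+D\|=o(n)$, we have $\|Wx-v\|\le2c_2$. By Claim 4, $\eta:=\|Wx\|\ge\langle Wx,x\rangle\ge c_1$, and so $\|v\|\ge\eta/2$.

With $R=(W+sI)^{-1}$ we have $\|R^{1/2}Wx\|^2\le\langle Wx,x\rangle\le\eta$. Therefore

$$\|R^{1/2}v\|\le\sqrt\eta+2c_2/\sqrt s\le2\sqrt\eta .$$

Lemma 2.4 now gives $m(s)\eta^2/8\le4\eta$. Thus $m(s)\le32/c_1$, a contradiction. □

We take $\delta_0=\delta/2$, so that $\dim U\le\delta n$ for large $n$.

**Claim 6** Inequality (3.2) holds w.h.p.

*Proof* Since $C$ is a polyhedron, there is $y\ge0$ with $\langle y,Ex^*-g\rangle=0$ such that $w=F(x^*)+E^Ty$ satisfies $w_i(x_i-x_i^*)\ge0$ for all $i$ and all $x_i\in I_i$. Let $T$ be the set of large coordinates of $w$ given by Claim 5.

For $x\in C$, put

$$e=x-x^*,\qquad\eta=\frac{\|A^Te\|}{\sqrt n},\qquad\zeta=\frac1{\sqrt n}\sum_{i\in T}|e_i| .$$

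We have $\langle F(x^*),e\rangle\ge\langle w,e\rangle=\sum_i|w_i||e_i|$. Hence

$$\langle F(x),e\rangle\ge n\big(\eta^2+c_2\|x^*\|\zeta\big).\tag{3.4}$$

Claim 4 and $\|A\|\le3\sqrt n$ give $\sqrt{c_1}\|x\|\le\eta+3\|x^*\|$. Together with Lemma 2.5, this gives a constant $K=K(\alpha)$ such that

$$\|e\|\le K(\eta+\|x^*\|)\quad\text{and}\quad\|e\|\le K(\eta+\zeta).$$

So either $\eta\ge\|e\|/(2K)$, or both $\|x^*\|$ and $\zeta$ are at least $\|e\|/(2K)$. In both cases the right side of (3.4) is at least $c_2n\|e\|^2/(4K^2)$. Since $L\le5n$ w.h.p., we may take $\gamma=c_2/(20K^2)$. □

**Claim 7** Inequality (3.3) holds w.h.p.

*Proof* Put $e=x^k-x^*$, $e^+=x^{k+1}-x^*$, $\Delta=e^+-e$ and $\|y\|_S^2=\langle Sy,y\rangle$. By (2.1), $\langle\Delta+\mu F(x^k),e^+\rangle\le0$. Expanding, we get

$$\|e^+\|^2+\|\Delta\|^2+\mu\big(\|e\|_S^2+\|e^+\|_S^2-\|\Delta\|_S^2\big)+2\mu\langle F(x^*),e^+\rangle\le\|e\|^2-2\mu\langle Be,e^+\rangle .$$

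We have $\mu\|\Delta\|_S^2\le t\|\Delta\|^2$, $\|\Delta\|_S^2\le2\|e\|_S^2+2\|e^+\|_S^2$ and $\langle F(x^*),e^+\rangle\ge0$. So the left side is at least

$$\|e^+\|^2+\mu\min\{1,2/t-1\}\,\langle F(x^{k+1}),e^+\rangle .$$

By (3.2),

$$\big(1+\gamma\min\{t,2-t\}-\mu\|B\|\big)\|e^+\|^2\le(1+\mu\|B\|)\|e\|^2 .$$

Since $\mu\|B\|\to0$, this proves (3.3) and Theorem 3.2. □

**Remark 3.3** (a) The positive fraction of constraints cannot be dropped. Let $C=\mathbb R_+^l\times\mathbb R^{n-l}$ with $l=o(n)$, and fix $\epsilon>0$. By Lemma 2.2(i) and a dimension count, w.h.p. some unit vector $e$ vanishes in the first $l$ coordinates and has $\|We\|\le\epsilon$. The point $x^0=x^*+e$ equals $\Pr_C(x^0-\mu F(x^*))$, so $\|x^1-x^0\|\le\mu\|Me\|\le\epsilon$. The iteration map is $3$-Lipschitz, so $\|x^k-x^*\|\ge1-3^k\epsilon$. No fixed number of iterations halves every initial error.

(b) For a deterministic linear bifunction $f(x,y)=\langle v,x-y\rangle$, a nonempty solution set of the Ky Fan inequality on $C$ is obtained by adding one row to $E$. Hence Theorem 3.2 also applies to the variational inequality on that solution set.

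In the Gaussian case the rate on the simplex can be computed.

**Theorem 3.4** *Assume* (A₁)–(A₃) *with $A$ Gaussian. Let $C=\{x\ge0:\sum_ix_i=n\}$, and let $q$ be deterministic with $\|q\|=o(n^{3/2})$. Let $p$ be given by* (2.2). *Then the fraction of nonzero coordinates of $x^*$ tends to $p$, and for each fixed $t\in(0,2)$,*

$$\vartheta_n(t)\to1-\frac t4(1-\sqrt p)^2\quad\text{in probability.}$$

Dividing $x$ and $q$ by $n$, we assume that $C$ is the unit simplex and $\|q\|=o(\sqrt n)$. We compare $x^*$ with the minimizer $\hat x$ of $\|A^Tx\|$ on $C$.

Let $J^*$ and $J$ be the supports of $x^*$ and $\hat x$. Put $\ell=|J|$, $z=A^T\hat x$ and $r=\|z\|$, and let $a_j$ be the rows of $A$. The point $\hat x$ is characterized by $\langle a_j,z\rangle\ge r^2$ for all $j$, with equality on $J$. Thus $r=\max_{\|y\|=1}\min_j\langle a_j,y\rangle$, and $r\to h$ by Lemma 2.3(ii).

Let $\mathbb R^T$ be the space of vectors supported on $T$, and $V_T$ its subspace of vectors with coordinate sum zero. Write $\hat x=(u-\xi)/\sqrt\ell$ with $u=\mathbf 1_J/\sqrt\ell$ and $\xi\in V_J$. Let $H$ be the restriction of $A^T$ to $V_J$. The proof has five claims.

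**Claim 8** Conditionally on $J$, the following hold.

(i) The variable $r$ is independent of $(H,\xi)$, with density proportional to $r^{n-\ell}e^{-\ell r^2/2}(1-\Phi(r))^{n-\ell}$.

(ii) On its face of $C$, the point $\hat x$ has density proportional to $\|x\|^{-(n+1)}$. Given $\xi$, the matrix $H^TH$ is Wishart with $n+1$ degrees of freedom and covariance $\Sigma=(I+\xi\xi^T)^{-1}$.

(iii) Given $(H,\xi,z)$, we have $a_j=a_j'+\zeta_jz/r$ for $j\notin J$. The $a_j'$ are standard Gaussian in $z^\perp$, the $\zeta_j$ are standard normal conditioned on $\zeta_j\ge r$, and all are independent.

*Proof* First let $J$ be a fixed index set. Then $\omega=A^Tu$, $H$ and the $a_j$, $j\notin J$, are independent and standard Gaussian. The minimizer of $\|A^Tx\|$ on the affine hull of the face corresponds to

$$\xi=(H^TH)^{-1}H^T\omega,\qquad\sqrt\ell\,z=\omega-H\xi .$$

Given $H$, the vector $\xi$ has law $N(0,(H^TH)^{-1})$, and $\sqrt\ell\,z$ is an independent standard Gaussian vector in $(\operatorname{range}H)^\perp$. So $\ell r^2$ has law $\chi^2_{n-\ell+1}$ and is independent of $(H,\xi)$. The density of $(H,\xi)$ is proportional to

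$$\det(H^TH)^{1/2}\exp\big(-\tfrac12\operatorname{tr}(H^TH\,\Sigma^{-1})\big).$$

The determinant factor raises the number of degrees of freedom of $H^TH$ from $n$ to $n+1$. Integration over $H$ leaves a multiple of $(\det\Sigma)^{(n+1)/2}=(\ell\|\hat x\|^2)^{-(n+1)/2}$.

The fixed set $J$ is the true support exactly when $u-\xi$ is positive on $J$ and $\langle a_j,z/r\rangle\ge r$ for $j\notin J$. Given $(H,\xi,z)$, the second event has probability $(1-\Phi(r))^{n-\ell}$. Conditioning on both events gives (i)–(iii). □

**Claim 9** We have $\ell/n\to p$, and $\ell\|\hat x\|^2\le3$ w.h.p. Put $y_i=n\hat x_i$ for $i\in J$ and $y_i=\langle a_i,z\rangle-r^2$ for $i\notin J$. Every random set $T$ with $\sum_Ty_i^2=o(n)$ has $|T|=o(n)$.

*Proof* The logarithmic derivative of the density in Claim 8(i) is $n$ times

$$\Big(1-\frac\ell n\Big)\Big(\frac1r-\frac{\phi(r)}{1-\Phi(r)}\Big)-\frac\ell nr .$$

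At $r=h$ this is an affine function of $\ell/n$. It vanishes at $p$ by (2.2), and it equals $-h$ at $1$. So for each $\epsilon>0$ there is $\eta>0$ such that, whenever $|\ell/n-p|\ge\epsilon$, the expression has constant sign and modulus at least $\eta$ on $[h-3\eta,h+3\eta]$. Translating by $\pm2\eta$ gives $\mathbb P(|r-h|\le\eta\mid J)\le e^{-2\eta^2n}$ for such $J$. Since $r\to h$, we get $\ell/n\to p$.

A uniform point $x$ of the face is a normalized vector of independent exponential variables, so $\ell\|x\|^2\to2$. The density of $\hat x$ decreases with the norm, so $\|\hat x\|$ is stochastically smaller than $\|x\|$. This proves the second assertion.

Finally, condition on $J$ and $r$ with $\ell\ge n/2$ and $|r-h|\le h/2$. For $i\in J$, the density of $\hat x_i$ at $s$ is proportional to

$$(1-s)^{\ell-2}\int\big(s^2+(1-s)^2\|v\|^2\big)^{-(n+1)/2}\,dv,$$

where $v$ ranges over the unit simplex with $\ell-1$ vertices. Since $\|v\|^2\ge1/\ell$, this density varies by a bounded factor on $[0,1/\ell]$. Hence $\mathbb P(y_i\le\epsilon)\le K\epsilon$ for $\epsilon\le1$. The same bound holds for $i\notin J$, where $y_i=r(\zeta_i-r)$. Now use

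$$|T|\le\#\{i:y_i\le\epsilon\}+\epsilon^{-2}\sum_{i\in T}y_i^2$$

and Markov's inequality, with $\epsilon$ arbitrarily small. □

**Claim 10** $|J\triangle J^*|=o(n)$.

*Proof* We have $\langle AA^T\hat x,\hat x-x^*\rangle\le0$. So (3.2) at $\hat x$ gives

$$\gamma L\|\hat x-x^*\|\le\|(B+D)\hat x+q\|=o(\sqrt n).$$

Thus $\|n\hat x-nx^*\|=o(\sqrt n)$ and $\|F(x^*)-Az\|=o(\sqrt n)$. The first estimate and Claim 9 give $|J\setminus J^*|=o(n)$.

Let $\tau$ be the common value of $F_i(x^*)$ on $J^*$. On $J\cap J^*$, which w.h.p. has at least $n/2$ elements, every coordinate of $F(x^*)-Az$ equals $\tau-r^2$. Hence $\tau-r^2\to0$. For $i\in J^*\setminus J$ we have $y_i=(Az-F(x^*))_i+\tau-r^2$. Claim 9 now gives $|J^*\setminus J|=o(n)$. □

**Claim 11** Let $W_*$ be the compression of $W$ to $V_{J^*}$. Its empirical spectral law tends to $\nu_p$, and its extreme eigenvalues tend to $(1\pm\sqrt p)^2$.

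*Proof* Condition on $J,\xi,r$, restricting to values with $\ell/n\to p$, $r\to h$ and $\ell\|\hat x\|^2\le3$. All eigenvalues of $\Sigma$ equal $1$, except for $\sigma=(\ell\|\hat x\|^2)^{-1}\in[1/3,1]$. Note that $1/3>1-\sqrt p$. The eigenvalues in Lemma 2.3(i) can be coupled to increase with $\sigma$, so that lemma applies uniformly in $\sigma\in[1/3,1]$.

The spectral law of $H^TH/n$ therefore tends to $\nu_p$. The space $V_{J\cap J^*}$ has codimension $o(n)$ in both $V_J$ and $V_{J^*}$, so interlacing gives the same limit for $W_*$. It remains to exclude outlying eigenvalues.

Take new independent standard Gaussian vectors $\zeta',\zeta''\in\mathbb R^{J^c}$. For $e=e'+e''\in V_J\oplus\mathbb R^{J^c}$, put

$$Q(e)=\Big\|He'+\sum_{j\notin J}e_ja_j'\Big\|^2+\langle\zeta',e''\rangle^2+\langle\zeta'',e''\rangle^2 .$$

This is the Gram form, in the $(n+1)$-dimensional space $z^\perp\oplus\mathbb R^2$, of the columns of $H$ and of independent standard Gaussian vectors. By rotation invariance, its law given $(H,z)$ depends only on $H^TH$. By Claim 8(ii), $Q$ is Wishart with $n+1$ degrees of freedom and covariance $\Sigma\oplus I$.

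Fix $\eta>0$, a small $\epsilon>0$, and $T\subset J^c$ with $|T|=\lfloor\epsilon n\rfloor$. Lemma 2.3(i) and Gaussian concentration of singular values show that, with probability at least $1-4e^{-c\eta^2n}$,

$$\big|\sqrt{Q(e)/n}-1\big|\le\sqrt{p+\epsilon}+\eta\quad\text{for all unit }e\in V_J\oplus\mathbb R^T .$$

If $\epsilon$ is small relative to $\eta$, a union bound makes this true for all such $T$ w.h.p. Furthermore,

$$\|A^Te\|^2-Q(e)=\langle\zeta,e''\rangle^2-\langle\zeta',e''\rangle^2-\langle\zeta'',e''\rangle^2 .$$

W.h.p. each square is at most $K\sqrt\epsilon\,n$ for all these $T$ and $e$, because $\sum_T\zeta_j^2\le(|T|\sum_j\zeta_j^4)^{1/2}$, and likewise for $\zeta'$ and $\zeta''$.

By Claim 10, w.h.p. $J^*\subset J\cup T$ for some such $T$. A unit vector $e\in V_{J^*}$ then lies at distance $|\sum_Te_j|/\sqrt\ell\le\sqrt{2\epsilon}$ from $V_J\oplus\mathbb R^T$. Since $\|A\|\le3\sqrt n$ and $\eta,\epsilon$ are arbitrarily small, the claim follows. □

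**Claim 12** $\vartheta_n(t)\to\vartheta:=1-t(1-\sqrt p)^2/4$.

*Proof* Fix a nonempty set $T$ and $j\notin T$. The conditions $x\in\mathbb R^T$, $\sum_ix_i=1$ and $F_i(x)=\tau$ for $i\in T$ determine $(x,\tau)$ uniquely, and they do not involve $a_j$. The number $F_j(x)-\tau$ is $\langle a_j,A^Tx\rangle$ plus a term independent of $a_j$, and $A^Tx\ne0$ almost surely. So this number is almost surely nonzero, and $x^*$ is strictly complementary.

Consequently, near $x^*$ the iteration map is $x\mapsto x^*+\Pi(I-\mu M)(x-x^*)$, where $\Pi$ is the orthogonal projection onto $V_{J^*}$. By (3.3), w.h.p. every orbit enters a ball around $x^*$ on which this formula holds, and no orbit leaves that ball. All small vectors in $V_{J^*}$ are admissible initial errors. Hence $\vartheta_n(t)$ is the spectral radius of $N=\Pi(I-\mu M)|_{V_{J^*}}$.

In operator norm, $N=I-\frac t4W_*+o(1)$. Since $t(1+\sqrt p)^2/4-1<\vartheta$, Claim 11 gives $\vartheta_n(t)\le\|N\|=\vartheta+o(1)$. Conversely, for each fixed even $j$,

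$$\vartheta_n(t)^j\ge\frac{\operatorname{tr}N^j}{\dim V_{J^*}}\to\int\Big(1-\frac{t\lambda}4\Big)^jd\nu_p(\lambda).$$

The $j$th root of the integral tends to $\vartheta$ as $j\to\infty$. Together with Claims 9 and 10, this proves Theorem 3.4. □

## 4 Numerical Illustration

The numbers below are evaluations of the limits proved above, not simulations. They make no prediction for small dimensions, such as $n=5$ in [2].

**Example 4.1** Let all entries be uniform on the intervals in Table 1. Then $a=b$, so $\rho=d$.

**Table 1** Limits given by Theorem 3.1

| Source | Entries of $A,B$ | Entries of $D$ | $\rho$ | $\lim L/(n\beta)$ | $\lim\bar\mu L$ |
|---|---|---|---|---|---|
| [2] | $(-3,3)$ | $(0,1)$ | $0.5$ | $24$ | $2$ |
| [13] | $(-5,5)$ | $(0,0.3)$ | $0.15$ | $\approx222$ | $1.02$ |
| Variant of [13] | $(-5,5)$ | $(0,0.29)$ | $0.145$ | $\approx230$ | $0.9918$ |

We draw three conclusions for large $n$.

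(a) For the distributions of [2], the interval $(0,2\beta/L^2)$ is too short by a factor of about $24n$, and $(0,2/\|M\|)$ is asymptotically exact. Any decrease in the mean of $D$ would destroy this exactness.

(b) The step $1/\|M\|$ gives a contraction w.h.p. if $\rho>(2-\sqrt2)/4\approx0.1464$, and w.h.p. does not if $\rho$ is smaller than this value. The distributions of [13] lie just above the boundary.

(c) In all three cases, with $q$ independent of $M$, Algorithm 1 needs w.h.p. a bounded number of iterations per digit on the orthant and on the simplex. In the setting of Theorem 3.4 the limiting factor is about $1-0.00763\,t$. This corresponds to about $300$ iterations per digit for $t=1$ and $158$ for $t=1.9$. We have proved this exact value only for Gaussian $A$.
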